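\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\def\N{\mathbb N}
\def\true{\mathrm{True}}
\def\false{\mathrm{False}}

\title{Why does the Kauers--Pillwein termination criterion hold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kauers and Pillwein used computer algebra to show that their procedure for
proving positivity terminates on balanced third order recurrences with generic
initial values, provided that the characteristic polynomial is
$(x-1)(x^2+ux+v)$ with $|u|-1<v<1$, $4v<(u+1)^2$ and $u<1$. We prove this by
hand, using one linear identity and an elementary choice of a parameter. The
identity also yields their second order criterion for this procedure. A
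separate short argument shows that the procedure of Gerhold and Kauers
terminates on balanced recurrences of any order for which $1$ is a simple
eigenvalue and all other eigenvalues lie in the open unit disc, off the
positive real axis.
\end{abstract}

\section{Introduction}

A natural way to prove that a recursively defined sequence is nonnegative is
induction, but the obvious induction hypothesis is often too weak. Gerhold and
Kauers~\cite{GK} proposed to lengthen the hypothesis until the induction step
goes through. Kauers and Pillwein~\cite{KP} added a variant which tries to
prove $f(n+1)\geq\mu f(n)$ for a suitable constant~$\mu$. Either procedure may
run forever, and the subject of~\cite{KP} is to find P-finite recurrences for
which this does not happen. The main result there, Theorem~4, is a termination
criterion for the variant in order three with generic initial values. Its proof
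introduces two auxiliary semialgebraic sets and rests on three quantified
statements which are checked by Cylindrical Algebraic Decomposition (CAD).

Later work has mostly aimed at larger classes of sequences. Pillwein~\cite{P}
extended the termination analysis using further variants, and Nuspl and
Pillwein~\cite{NP} studied the case of constant coefficients. Pei, Wang and
Wang~\cite{PWW} gave a simple way to find $\mu$ in order two, and Li~\cite{L}
gave a sufficient condition in any order based on two-sided bounds for
$f(n+1)/f(n)$. Ibrahim and Salvy~\cite{IS1,IS2} decide positivity for generic
initial values whenever there is a unique, simple dominant eigenvalue. They
construct other induction hypotheses, by Perron--Frobenius theory, so their
theorems do not say when the procedures of~\cite{KP} stop. Closest to our
argument is the work of Hagihara~\cite{H}, who rewrites a third order
recurrence in terms of differences $f(n+1)-S(n)f(n)$. In order three, our
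identity~\eqref{eq:id} is his rewriting \cite[(10)--(11)]{H} with a
constant~$S$. He applies it to a different procedure, whose induction
hypothesis involves a second difference.

The purpose of this note is to prove the third order criterion of~\cite{KP},
under its original hypotheses, in a few lines and without a computer
(Theorem~\ref{thm:three}). The proof uses no outside result. The point is that
the conditions on $\mu$ factor, and then merely ask that $v$ lie in an interval
around~$0$. Depending on the sign of~$v$, we push one or the other end of this
interval outwards. The criterion for order two (Theorem~\ref{thm:two}) and the
sharpness of the region up to its boundary (Remark~\ref{rem:sharp}) come from
the same identity.

The remaining termination theorem of~\cite{KP} concerns the original procedure
in order two. We obtain it from a statement about balanced recurrences of any
order which have a unique, simple, positive dominant eigenvalue and no other
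positive eigenvalue (Theorem~\ref{thm:any}). This also proves the conjecture at
the end of~\cite{KP} in its formulation by roots. We have not seen these
arguments elsewhere, apart from the ingredients credited here and below, but we
know \cite{P} and~\cite{NP} only through summaries.

\section{Preliminaries}

Let $K$ be the field of real algebraic numbers. We consider sequences
$f\colon\N\to K$ given by $r$ initial values and a P-finite recurrence
\[
  f(n+r)=c_0(n)f(n)+\cdots+c_{r-1}(n)f(n+r-1),\qquad c_i=p_i/p_r,
\]
where $p_0,\dots,p_r\in K[x]$ and $p_r$ has no root in~$\N$. As in the
termination theorems of~\cite{KP}, the recurrence is always \emph{balanced}:
$\deg p_0=\deg p_r\geq\deg p_i$ for all~$i$. Hence the limits
$\gamma_i=\lim_{x\to\infty}c_i(x)$ exist, and $\gamma_0\neq0$. The
\emph{eigenvalues} are the roots of the \emph{characteristic polynomial}
\[
  \chi(x)=x^r-\gamma_{r-1}x^{r-1}-\cdots-\gamma_0.
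\]
Dividing $f(n)$ by $\lambda^n$ with $\lambda>0$ preserves signs and divides the
eigenvalues by~$\lambda$. Following~\cite{KP}, we state all theorems with the
dominant eigenvalue, the one of largest modulus, scaled to~$1$.

The initial values are \emph{generic} in the sense of \cite[Section~2]{KP} if
$f$ has the growth corresponding to this eigenvalue, which means that
$f(n)\neq0$ for large $n$ and
\begin{equation}\label{eq:generic}
  f(n+1)/f(n)\longrightarrow1\qquad(n\to\infty).
\end{equation}
Here, as there, this is a hypothesis on~$f$. (If $1$ is simple, the other
eigenvalues have smaller modulus, and $p_0$ has no root in~$\N$, then it holds
for all initial values outside a hyperplane, by a theorem of Friedland; see
\cite[Theorem~1]{IS1}. We do not use this fact.)

\section{Two Proving Procedures}

We recall Algorithms 1 and~2 of~\cite{KP}. Both try to decide whether
$f(n)\geq0$ for all $n\in\N$, and any answer they give is correct by induction
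on~$n$. In the formulas below, a real variable $x$ skips the points where a
denominator vanishes. Only large arguments of the $c_i$ will matter for
termination.

\subsection{Lengthening the Hypothesis}

For $\varrho\geq r$, let $\Phi(\varrho)$ be the following statement: for all
real $x\geq0$ and all real $y_0,\dots,y_\varrho$ with
\begin{equation}\label{eq:y}
  y_{j+r}=\sum_{i=0}^{r-1}c_i(x+j)\,y_{j+i}\qquad(0\leq j\leq\varrho-r),
\end{equation}
the inequalities $y_0,\dots,y_{\varrho-1}\geq0$ imply $y_\varrho\geq0$.

\begin{algorithm}\label{algo:1}
For $n=0,1,2,\dots$: if $n\geq r$ and $\Phi(n)$ holds, return $\true$;
otherwise, if $f(n)<0$, return $\false$.
\end{algorithm}

\subsection{Bounding the Ratio}

Let $\Psi(\xi,\mu)$ be the following statement: for all real $x\geq\xi$ and all
real $y_0,\dots,y_{r-1}$,
\[
  y_0\geq0\land y_1\geq\mu y_0\land\cdots\land y_{r-1}\geq\mu y_{r-2}
  \ \Longrightarrow\ \sum_{i=0}^{r-1}c_i(x)y_i\geq\mu y_{r-1}.
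\]

\begin{algorithm}\label{algo:2}
For $n=0,1,2,\dots$: if $f(n)<0$, return $\false$; otherwise, if some
$\mu\geq0$ satisfies both $\Psi(n,\mu)$ and $f(n+i)\geq\mu f(n+i-1)$ for
$i=1,\dots,r-1$, return $\true$.
\end{algorithm}

The variables $y_i$ can be eliminated from $\Psi$ by Horner's rule. Given a
real number~$\mu$, put
\[
  h_{r-1}=c_{r-1}-\mu,\qquad h_i=c_i+\mu h_{i+1}\quad(i=r-2,\dots,0),
\]
and let $\eta_i=\lim_{x\to\infty}h_i(x)$.

\begin{lemma}\label{lem}
\textup{(a)} $\Psi(\xi,\mu)$ holds if and only if
$h_0(x),\dots,h_{r-1}(x)\geq0$ for all $x\geq\xi$.

\textup{(b)} If $\eta_0,\dots,\eta_{r-1}>0$ for some $\mu\in(0,1)$, then
Algorithm~\ref{algo:2} terminates for generic initial values.
\end{lemma}

\begin{proof}
(a) Comparing the coefficients of each $y_i$ shows that
\begin{equation}\label{eq:id}
  \sum_{i=0}^{r-1}c_iy_i-\mu y_{r-1}
  =h_0y_0+\sum_{i=1}^{r-1}h_i\,(y_i-\mu y_{i-1}).
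\end{equation}
Under the premise of $\Psi$, the quantities $y_0$ and $y_i-\mu y_{i-1}$ range
independently over $[0,\infty)$. The claim follows.

(b) If $f$ has a negative term, the algorithm stops at that term at the latest.
Otherwise, \eqref{eq:generic} and $\mu<1$ give $f(n+1)\geq\mu f(n)$ for all
large~$n$. Since the $h_i$ have positive limits, (a) gives $\Psi(n,\mu)$ for
all large~$n$. So the algorithm returns $\true$.
\end{proof}

\section{Termination Criteria}

\subsection{Order Two}

Here it is enough to take for $\mu$ the mean of the two eigenvalues.

\begin{theorem}[{\cite[Theorem~3]{KP}}]\label{thm:two}
For a balanced recurrence with $\chi(x)=(x-1)(x-u)$ and $0<|u|<1$, and for
generic initial values, Algorithm~\ref{algo:2} terminates.
\end{theorem}

\begin{proof}
We have $(\gamma_1,\gamma_0)=(1+u,-u)$. The choice $\mu=(1+u)/2\in(0,1)$ gives
$\eta_1=\mu>0$ and $\eta_0=\mu^2-u=(1-u)^2/4>0$. Apply Lemma~\ref{lem}(b).
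\end{proof}

\subsection{Order Three}

We come to the main theorem.

\begin{theorem}[{\cite[Theorem~4]{KP}}]\label{thm:three}
For a balanced recurrence with $\chi(x)=(x-1)(x^2+ux+v)$, where
\[
  |u|-1<v<1,\qquad 4v<(u+1)^2,\qquad u<1,
\]
and for generic initial values, Algorithm~\ref{algo:2} terminates.
\end{theorem}

\begin{proof}
We have $(\gamma_2,\gamma_1,\gamma_0)=(1-u,\,u-v,\,v)$. With the abbreviation
$s=\mu+u$, this gives
\begin{equation}\label{eq:eta}
  \eta_2=1-s,\qquad \eta_1=(1-\mu)s-v,\qquad \eta_0=(1-\mu)(\mu s+v).
\end{equation}
By Lemma~\ref{lem}(b), it suffices to find $\mu$ such that
\[
  \mu,s\in(0,1)\qquad\text{and}\qquad -\mu s<v<(1-\mu)s.
\]
Note that $|u|<1$, because $u\leq-1$ would give $0\leq|u|-1<v<1$ and hence
$(u+1)^2=(|u|-1)^2<v<4v$.

If $v\geq0$, take $\mu=(1-u)/2$. Then $s=1-\mu=(1+u)/2$, both $\mu$ and $s$ lie
in $(0,1)$, and
\[
  -\mu s<0\leq v<(1+u)^2/4=(1-\mu)s.
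\]

If $v<0$, take $\mu=\min(1,1-u)-\varepsilon$. Then $\mu$ and $s$ are
$1-\varepsilon$ and $1-|u|-\varepsilon$ in some order. For small
$\varepsilon>0$ both lie in $(0,1)$ and, because $|u|-1<v$,
\[
  -\mu s<v<0<(1-\mu)s.\qedhere
\]
\end{proof}

The inequalities $0<\mu<1$ and $\eta_0,\eta_1,\eta_2>0$ are those which define
the set $D_4$ in~\cite{KP}. Of the three CAD computations made there, one is
replaced by~\eqref{eq:id}. The other two, and the intermediate set through
which they pass, are replaced by the choice of $\mu$ above.

\begin{example}
The recurrence of \cite[Example~1]{KP} is
\[
  (2n+13)f(n+3)=(5n+22)f(n+2)-(3n+20)f(n+1)+(2n+7)f(n).
\]
Its dominant eigenvalue is~$2$, and scaling leads to $u=-1/4$ and $v=1/8$. The
proof selects $\mu=5/8$, which corresponds to $\mu=5/4$ for the unscaled
recurrence. For the latter we find
\[
  h_2=\frac{10x+23}{4(2x+13)},\qquad
  h_1=\frac{2x-205}{16(2x+13)},\qquad
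  h_0=\frac{138x-577}{64(2x+13)}.
\]
So $\Psi(n,5/4)$ holds for all $n\geq103$.
\end{example}

\begin{rem}\label{rem:sharp}
Sharpness, for which \cite{KP} uses a further CAD computation, can be read off
from~\eqref{eq:eta}. If $\Psi(\xi,\mu)$ holds for some $\xi$ and some
$\mu\geq0$, then $\eta_2,\eta_1\geq0$ by Lemma~\ref{lem}(a), and so
\[
  u\leq1-\mu\leq1,\qquad 4v\leq4(1-\mu)s\leq(1-\mu+s)^2=(u+1)^2.
\]
Thus, if $u>1$ or $4v>(u+1)^2$, Algorithm~\ref{algo:2} runs forever on every
nonnegative solution.

The sharpness formula in~\cite{KP} concludes with strict inequalities, but
equality can occur. For the recurrence with constant coefficients and
$(u,v)=(0,\frac14)$, we have $4v=(u+1)^2$, while $\mu=\frac12$ gives
$(h_2,h_1,h_0)=(\frac12,0,\frac14)$, so that $\Psi(0,\frac12)$ holds.
\end{rem}

\subsection{Arbitrary Order}

It remains to treat Algorithm~\ref{algo:1}. Nothing above depends on this part.
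We use Pringsheim's theorem \cite[Theorem~IV.6]{FS}: a power series with
nonnegative coefficients and radius of convergence $R\in(0,\infty)$ has a
singularity at the point~$R$. That a lack of positive eigenvalues forces sign
changes is a classical theme for constant coefficients; see~\cite{BG}. We
reduce to that setting by reading counterexamples to $\Phi(\varrho)$ backwards.

\begin{theorem}\label{thm:any}
Consider a balanced recurrence with $\chi(x)=(x-1)Q(x)$, where all roots of $Q$
lie in the open unit disc and none is a positive real number. Then
Algorithm~\ref{algo:1} terminates for all initial values.
\end{theorem}

\begin{proof}
It suffices to show that some $\Phi(\varrho)$ is true. Suppose not, and for
every $\varrho\geq r$ pick a counterexample $x_\varrho,y_0,\dots,y_\varrho$.
Put $g_\varrho(k)=y_{\varrho-k}$. Then $g_\varrho(0)<0$ and
$g_\varrho(k)\geq0$ for $1\leq k\leq\varrho$, and after multiplying by a
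positive number we have $|g_\varrho(0)|+\cdots+|g_\varrho(r-1)|=1$.
Equation~\eqref{eq:y} becomes
\[
  g_\varrho(k)=\sum_{i=0}^{r-1}c_i(x_\varrho+\varrho-k-r)\,g_\varrho(k+r-i)
  \qquad(0\leq k\leq\varrho-r).
\]
Let $\varrho\to\infty$ along a subsequence on which
$g_\varrho(0),\dots,g_\varrho(r-1)$ converge. For fixed~$k$, the coefficients
in this equation tend to the~$\gamma_i$. Since $\gamma_0\neq0$, we can solve
for $g_\varrho(k+r)$ when $\varrho$ is large, so by induction every
$g_\varrho(k)$ has a limit~$g(k)$. The sequence $g$ is not identically zero,
and
\[
  g(0)\leq0,\qquad g(k+1)\geq0,\qquad
  g(k)=\sum_{i=0}^{r-1}\gamma_i\,g(k+r-i)\qquad(k\geq0).
\]

The last equation says that $G(z)=\sum_{k\geq0}g(k)z^k$ equals $P(z)/\chi(z)$
for a polynomial $P$ of degree less than~$r$. As $\chi$ has no root in $[0,1)$,
Pringsheim's theorem applied to $G-g(0)$ shows that $G$ converges for $|z|<1$.
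Hence $Q$ divides~$P$, and since $\deg Q=r-1$, the series $G$ is a constant
multiple of $1/(1-z)$. So $g$ is constant. Now $g(0)\leq0\leq g(1)$ forces
$g=0$, a contradiction.
\end{proof}

For $Q=x-u$ with $-1<u<0$, this is \cite[Theorem~2]{KP}. For $Q=x^2+ux+v$ with
$|u|-1<v<1$, it says that Algorithm~\ref{algo:1} terminates on a balanced
recurrence whenever $Q$ has no positive root. This is the conjecture
of~\cite{KP} as it is put into words there.

\begin{rem}
The inequalities displayed in that conjecture describe a different region, for
which the assertion fails. They admit $(u,v)=(-1,\frac14)$, where
$Q=(x-\frac12)^2$. As in \cite[Remark~1]{KP}, the corresponding recurrence with
constant coefficients has the solution $2^{\varrho-1-n}-1$, which refutes
$\Phi(\varrho)$ for each~$\varrho$. Hence Algorithm~\ref{algo:1} does not stop
on the solution $f=1$.
\end{rem}

\end{document}
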